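# Unavoidable error sequences in smooth convex minimization over Hilbert space, and one algorithm that matches them all asymptotically

Claude

*Autonomous unpublished manuscript*

**Abstract** Suitable accelerated gradient methods converge like $o(1/k^2)$ on each fixed smooth convex function that has a minimizer, although the minimax error at a prescribed iteration has order $1/k^2$. We determine exactly which errors one function can force during a whole run. Consider convex functions on an infinite-dimensional Hilbert space with $L$-Lipschitz gradient and a minimizer of norm at most $R$. We show that a sequence $\varepsilon$ can be forced on every deterministic first-order method, at all iterations at once, if and only if $\mathcal C(\varepsilon)\le LR^2$, where $\mathcal C$ is an explicit convex functional. The lower bound extends to randomized methods when the inequality is strict. We then construct one method, knowing only $L$, whose best-so-far errors from any iteration $N$ on satisfy this condition up to a factor $1+O(N^{-1/7})$. It is therefore minimax optimal, up to that factor, for every monotone and positively homogeneous criterion of these errors. In particular, it has both the optimal asymptotic worst-case constant and the rate $o(1/k^2)$.

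**Key words:** convex optimization, Nesterov accelerated gradient method, optimized gradient method, oracle complexity, anytime algorithm

**Mathematics Subject Classification:** 90C25, 90C60, 65K05, 68Q25

## 1 Introduction

Consider the smooth convex optimization problem

$$\min\{f(x):\ x\in\mathcal H\},\tag{1}$$

where $\mathcal H$ is an infinite-dimensional real Hilbert space. We write $f\in\mathcal F(L,R)$ if $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le R$. A *method* queries points $x_0,x_1,\dots$ and receives $f(x_k)$ and $\nabla f(x_k)$. Each query may be any function of the previous answers. Methods are deterministic unless stated otherwise. The *errors* and *record errors* of a run are

$$e_k=f(x_k)-f^*,\qquad r_k=\min_{j\le k}e_j .$$

Nesterov's method [16] attains the order $LR^2/k^2$, which is optimal [15,17]. The exact minimax value of $e_N$, equal to $(1+o(1))LR^2/N^2$, was found by Drori [5]. It is attained by the optimized gradient method of Kim and Fessler [13], which grew out of [9]. Exact results have since been obtained for strongly convex functions [6,8] and conditionally on an observed history [10,21]. In these lower bounds the hard function is chosen for one prescribed iteration.

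On a fixed function, convergence can be faster. Chambolle and Dossal [4] showed that the errors of certain accelerated schemes are summable with weights $k$, and Attouch and Peypouquet [2] obtained the rate $o(1/k^2)$. Ngai and Son [18] added a second parameter sequence $\{\beta_k\}$ to Nesterov's scheme and bounded the sum of the errors with weights $\beta_k$. The estimates in [2,18] pay for the faster rate with a larger worst-case constant. In the other direction, the rate $o(1/k^2)$ cannot be improved in general, either for the scheme of Chambolle and Dossal [20] or for deterministic methods in Hilbert space [12]. Sharp integrability conditions for particular dynamics appear in [19].

Two questions remain. Which entire sequences of errors can a single function force on an arbitrary method? And can one method be optimal for all ways of judging such a sequence?

In this paper, we answer the first question exactly and the second asymptotically. For a sequence $\varepsilon=\{\varepsilon_k\}_{k\ge0}$ of nonnegative reals, put

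$$\mathcal C(\varepsilon)=\inf\left\{\sum_{k=0}^\infty\frac{(\theta_k+s_k)^2}{2s_k}:\ \ \theta_k\ge\varepsilon_k,\ \ s_k\ge0,\ \ \theta_k-\theta_{k+1}\ge s_k+s_{k+1}\ \ \forall k\right\},\tag{2}$$

where $0/0=0$ and $t/0=+\infty$ for $t>0$. Theorem 1 shows that $\varepsilon$ can be forced on every method if and only if $\mathcal C(\varepsilon)\le LR^2$. Drori's minimax value is the case of a single nonzero $\varepsilon_k$. The weights $\beta_k$ of Ngai and Son turn out to be the Lagrange multipliers of (2). As a result, their scheme, run with optimized gradient steps, achieves every weighted error bound that any method achieves.

Theorem 2 gives a single method with the following property. Whatever record errors it produces from iteration $N$ on, the same errors, up to a factor $1+O(N^{-1/7})$, can be forced on every other method.

We now fix some notation. Dividing $f$ by $L$, we take $L=1$ in all algorithms and proofs. Set

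$$x^+=x-\nabla f(x),\qquad v(x)=f(x)-\tfrac12\|\nabla f(x)\|^2,$$

so that $f^*\le f(x^+)\le v(x)$. With $g=\nabla f(x)$, the standard inequality

$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac12\|\nabla f(y)-g\|^2$$

(see [17, Theorem 2.1.5]) can be written as

$$v(y)\ge v(x)+\|g\|^2+\langle g,y^+-x\rangle,\quad\forall x,y\in\mathcal H.\tag{3}$$

For $y=x^*$ it gives

$$\langle g,x-x^*\rangle\ge v(x)-f^*+\|g\|^2.\tag{4}$$

## 2 Generalized optimized gradient algorithm and unavoidable errors

### 2.1 Algorithm

For sequences of nonnegative reals $\{\alpha_k\}$ and $\{\beta_k\}$, set

$$A_k=\sum_{j=0}^k\alpha_j,\qquad B_k=\sum_{j=0}^k\beta_j,\qquad H_k=A_k-B_k,\qquad H_{-1}=0.$$

**Definition 1** The pair $(\alpha,\beta)$ is *admissible* if

$$H_k\ge0\quad\text{and}\quad\alpha_k^2\le2H_k+\beta_k,\quad\forall k\in\mathbb N.\tag{5}$$

A sequence $\beta$ is admissible if it belongs to an admissible pair.

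**Algorithm 1: Generalized optimized gradient algorithm**

`Initialization:` An admissible pair $(\alpha,\beta)$, and $z_0=x_{-1}^+=0$.

`Repeat:` For $k=0,1,\dots$,

1. Set $\tau_k=\alpha_k/(H_{k-1}+\alpha_k)$, with $\tau_k=1$ if the denominator vanishes.
2. Query $x_k=\tau_kz_k+(1-\tau_k)x_{k-1}^+$.
3. Set $z_{k+1}=z_k-\alpha_k\nabla f(x_k)$.

*Remark 1.* (i) This is Algorithm 2 of [18] for a smooth objective and the Euclidean prox-function. Condition (5) replaces the condition $\alpha_k^2\le H_k+\beta_k$ used there. The factor 2 is that of the optimized gradient method and its generalizations [13,14].

(ii) Decreasing some of the $\beta_k$, while keeping them nonnegative, preserves (5).

(iii) The second inequality in (5) reads $(\alpha_k-1)^2\le1+2H_{k-1}-\beta_k$. Increasing $\alpha_k$ only relaxes the later conditions. Hence $\beta$ is admissible if and only if the recursion

$$\alpha_k=1+\sqrt{1+2H_{k-1}-\beta_k},\qquad H_k=H_{k-1}+\alpha_k-\beta_k\tag{6}$$

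is well defined and gives $H_k\ge0$ for all $k$. Its solution satisfies $\alpha_0\le2$ and $\alpha_k^2=2H_k+\beta_k$, so $\alpha_{k+1}\le1+\sqrt{1+\alpha_k^2}$. It follows that

$$\alpha_{k+1}\le\alpha_k+2,\qquad \alpha_k\le k+2+\ln(k+1),\tag{7}$$

the second bound being obtained by induction.

### 2.2 Convergence and lower bounds

**Definition 2** A sequence $\varepsilon$ of nonnegative reals is *unavoidable* on $\mathcal F(L,R)$ if, for every method, there is $f\in\mathcal F(L,R)$ on which $e_k\ge\varepsilon_k$ for all $k\in\mathbb N$.

**Theorem 1** *A sequence $\varepsilon$ of nonnegative reals is unavoidable on $\mathcal F(L,R)$ if and only if $\mathcal C(\varepsilon)\le LR^2$. More precisely:*

*(i) If $\mathcal C(\varepsilon)\le LR^2$, then $\varepsilon$ is unavoidable. One function serves for all methods with $x_k\in\operatorname{span}\{\nabla f(x_j):j<k\}$.*

*(ii) If $\mathcal C(\varepsilon)<LR^2$, then for every randomized method with measurable rules and every $\delta>0$, there is $f\in\mathcal F(L,R)$ such that, with probability at least $1-\delta$, one has $e_k\ge\varepsilon_k$ for all $k$.*

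*(iii) If $\mathcal C(\varepsilon)>LR^2$, there are an admissible pair and an integer $N$ such that, on every $f\in\mathcal F(L,R)$, Algorithm 1 has $e_k<\varepsilon_k$ for some $k\le N$.*

Every feasible $\theta$ in (2) is nonincreasing. Thus $\mathcal C(\varepsilon)=\mathcal C(\bar\varepsilon)$, where $\bar\varepsilon_k=\sup_{j\ge k}\varepsilon_j$. Consequently, all our lower bounds also hold for the record errors.

The proof needs two lemmas.

**Lemma 1** *For $f\in\mathcal F(L,R)$, Algorithm 1 satisfies $\sum_{k=0}^\infty\beta_ke_k\le LR^2/2$.*

*Proof.* Write $g_k=\nabla f(x_k)$, $V_k=v(x_k)-f^*\ge0$ and $D_k=\frac12\|z_k-x^*\|^2$, with $V_{-1}=0$. Take $x=x_k$ and $y=x_{k-1}$, and add (3) and (4) with weights $H_{k-1}$ and $\alpha_k$. For $k=0$ only (4) is used. By Step 2,

$$H_{k-1}V_{k-1}\ge(H_k+\beta_k)(V_k+\|g_k\|^2)+\alpha_k\langle g_k,x^*-z_k\rangle .$$

By Step 3, the last term equals $D_{k+1}-D_k-\frac12\alpha_k^2\|g_k\|^2$. Since $e_k=V_k+\frac12\|g_k\|^2$, we obtain

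$$H_{k-1}V_{k-1}+D_k\ge H_kV_k+D_{k+1}+\beta_ke_k+\tfrac12(2H_k+\beta_k-\alpha_k^2)\|g_k\|^2 .$$

It remains to use (5) and sum over $k$. □

**Lemma 2** *The infimum in (2) is attained when it is finite, and*

$$\mathcal C(\varepsilon)=\sup\Big\{2\sum_{k=0}^\infty\beta_k\varepsilon_k:\ \beta\text{ admissible}\Big\}.\tag{8}$$

*Proof.* Let $\mathcal C_N$ be the value of (2) restricted to the indices $k\le N$, with $\theta_{N+1}=s_{N+1}=0$. This convex program has a strictly feasible point with all $s_k>0$. Adding a small multiple of that point to a feasible point preserves feasibility, and the objective is sublinear. We may therefore restrict the program to $s_k>0$, and Lagrange duality applies.

Assign the multiplier $2\beta_k\ge0$ to $\theta_k\ge\varepsilon_k$, and $2H_k\ge0$ to $\theta_k-\theta_{k+1}\ge s_k+s_{k+1}$. Put $H_{-1}=0$ and $\alpha_k=\beta_k+H_k-H_{k-1}$. The Lagrangian equals

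$$2\sum_{k=0}^N\beta_k\varepsilon_k+\sum_{k=0}^N\left[\frac{(\theta_k+s_k-2\alpha_ks_k)^2}{2s_k}+2s_k(2H_k+\beta_k-\alpha_k^2)\right].$$

Its infimum over $\theta_k\in\mathbb R$ and $s_k>0$ is $2\sum_{k\le N}\beta_k\varepsilon_k$ if (5) holds for $k\le N$, and is $-\infty$ otherwise.

If some $\alpha_k$ is negative, increase $\beta_k$ until $\alpha_k=0$, keeping $H$ fixed. This preserves (5) and does not decrease the dual value. Extending by $\alpha_k=\beta_k=0$ for $k>N$ gives an admissible pair. Hence

$$\mathcal C_N=\max\Big\{2\sum_{k\le N}\beta_k\varepsilon_k:\ \beta\text{ admissible}\Big\}.$$

Truncating a feasible point of (2) shows that $\mathcal C_N\le\mathcal C(\varepsilon)$. Conversely, suppose that $\sup_N\mathcal C_N<\infty$, and take for each $N\ge1$ a point that is optimal within $1/N$. The $k$-th term of the objective is at least $\max\{2\theta_k,s_k/2\}$, so these points are bounded coordinatewise. A diagonal subsequence converges to a feasible point of (2). By lower semicontinuity and Fatou's lemma, its objective value is at most $\sup_N\mathcal C_N$. This proves both assertions. □

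The hard function below is a smoothed maximum of shifted linear forms, as in [11,15]. Its slopes and shifts are chosen so that nothing is lost, as in the single-horizon construction of [5].

*Proof of Theorem 1.* For (iii), Lemma 2 gives an admissible $\beta$ and an $N$ with $2\sum_{k\le N}\beta_k\varepsilon_k>R^2$. The conclusion follows from Lemma 1.

For (i) and (ii), let $(\theta,s)$ attain the infimum in (2). Take $\lambda=1$ in case (i). In case (ii), take $\lambda\in(0,1)$ with $\mathcal C(\varepsilon)\le\lambda R^2$. Set

$$u_j=\theta_j+s_j,\qquad\gamma_j=\sqrt{2\lambda s_j},\qquad\eta_j=(1-\lambda)\min_{i\le j}s_i .$$

Then $u_j-2s_j\ge u_{j+1}$. Since the objective in (2) is finite, $\gamma_j=0$ only if $u_j=0$. For an orthonormal sequence $\{w_j\}$, define

$$\varphi(x)=\max\Big\{0,\ \sup_{j\ge0}\big(u_j-\gamma_j\langle w_j,x\rangle\big)\Big\},\qquad f(x)=\min_{p\in\mathcal H}\Big\{\varphi(p)+\tfrac12\|p-x\|^2\Big\}.$$

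The function $\varphi$ is convex and Lipschitz, so its Moreau envelope $f$ is convex with $1$-Lipschitz gradient. Both are nonnegative and vanish at

$$x^*=\sum_{j:\,\gamma_j>0}\frac{u_j}{\gamma_j}w_j,\qquad\|x^*\|^2=\frac{\mathcal C(\varepsilon)}\lambda\le R^2.$$

Thus $f\in\mathcal F(1,R)$ and $f^*=0$. Define $\varphi_k$ and $f_k$ in the same way, using only the indices $j\le k$.

We claim that if

$$\gamma_j|\langle w_j,x\rangle|\le\eta_j\quad\text{for all }j\ge k,\tag{9}$$

then

$$f(x)=f_k(x),\qquad\nabla f(x)=\nabla f_k(x),\qquad f(x)\ge\theta_k.\tag{10}$$

Indeed, $p=\operatorname{prox}_{\varphi_k}(x)$ has the form $x+\sum_{j\le k}\mu_j\gamma_jw_j$ with $\mu_j\in[0,1]$. For every $j>k$, therefore,

$$\varphi_k(p)\ge u_k-\eta_k-2\lambda s_k\ge u_{k+1}+\eta_k\ge u_j+\eta_j\ge u_j-\gamma_j\langle w_j,p\rangle .$$

So $\varphi(p)=\varphi_k(p)$. Since $\varphi\ge\varphi_k$, it follows that $p=\operatorname{prox}_\varphi(x)$, which gives the two equalities in (10). Keeping only the $k$-th affine function in $\varphi$ gives

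$$f(x)\ge u_k-\eta_k-\tfrac12\gamma_k^2\ge\theta_k,$$

and the claim is proved.

Now run the method, answering its query $x_k$ with $f_k(x_k)$ and $\nabla f_k(x_k)$. In this run, $x_k$ depends only on $w_0,\dots,w_{k-1}$ and on the random seed, if there is one. If (9) holds at $x=x_k$ for every $k$, then by (10) this is also the run on $f$, and $e_k\ge\theta_k\ge\varepsilon_k$ for all $k$.

In case (i), choose $w_j$ orthogonal to $x_0,\dots,x_j,w_0,\dots,w_{j-1}$. Then (9) always holds. For a method that stays in the span of its gradients, induction gives $x_k\in\operatorname{span}\{w_j:j<k\}$. Any fixed orthonormal sequence then works for all such methods.

In case (ii), choose the $w_j$ independently, with $w_j$ uniform in a block of $n_j$ members of a fixed orthonormal sequence. The blocks are disjoint, and their sizes are selected successively. If $\gamma_j=0$, the $j$-th condition in (9) is trivial. Otherwise $\eta_j>0$, and Bessel's inequality bounds the probability that this condition fails at one of $x_0,\dots,x_j$ by

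$$\mathbb E\min\Big\{1,\ \frac{\gamma_j^2}{n_j\eta_j^2}\sum_{k\le j}\|x_k\|^2\Big\}.$$

The law of $x_0,\dots,x_j$ does not depend on $n_j$. By dominated convergence, we can make this bound at most $\delta2^{-j-1}$. All conditions then hold with probability at least $1-\delta$, and Fubini's theorem yields a fixed sequence $\{w_j\}$ with the required property. □

The first consequence describes all achievable weighted error bounds.

**Corollary 1** *Let $\beta_k\ge0$. There is a method satisfying*

$$\sum_{k=0}^\infty\beta_ke_k\le\tfrac12LR^2,\quad\forall f\in\mathcal F(L,R),\tag{11}$$

*if and only if the recursion (6) is well defined and $H_k\ge0$ for all $k$. In that case Algorithm 1 satisfies (11). In particular, the choice $\alpha_k=(k+2)/2$, $\beta_k=(k+3)/4$ gives*

$$\sum_{k=0}^\infty(k+3)e_k\le2LR^2.\tag{12}$$

*For no $N$ and no $K<2$ does a method guarantee $\sum_{k\ge N}ke_k\le KLR^2$ on $\mathcal F(L,R)$.*

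*Proof.* Sufficiency is Lemma 1. Suppose that $\beta$ is not admissible. By Remark 1(iii), there is an $N$ such that $(\beta_0,\dots,\beta_N)$ lies outside the set $\mathcal B_N$ of initial segments of admissible sequences. This set is compact and convex by (5), so some vector $\varepsilon$ strictly separates the segment from $\mathcal B_N$. By Remark 1(ii), we may replace $\varepsilon$ by its positive part. Extend it by zeros. After scaling, (8) gives

$$2\sum_k\beta_k\varepsilon_k>\mathcal C(\varepsilon)=LR^2.$$

Since $\varepsilon$ is unavoidable, no method satisfies (11).

For the stated choice, $H_k=(k+1)(k+2)/8$ and $2H_k+\beta_k=\alpha_k^2+1/4$. This proves (12).

Finally, suppose that an admissible $\beta$ equals $ck$ for $k\ge N$. For the solution of (6), put $\ell=\limsup_k\alpha_k/k$, which is finite by (7). Dividing (5) by $k^2$ gives $\ell^2\le\ell-c$. Hence $c\le1/4$. □

When only $\beta_N$ is nonzero, its largest admissible value is $\frac14\big(1+\sqrt{1+4H_{N-1}}\big)^2$, and (11) becomes the exact bound of [5,13]. The parameters giving (12) satisfy $\beta_k/\alpha_k\to1/2$, which is the ratio chosen in [18, Corollary 1].

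**Corollary 2** *One has*

$$\frac12\sum_{k=0}^\infty(k+3)\bar\varepsilon_k\le\mathcal C(\varepsilon)\le4\sum_{k=0}^\infty(2k+1)\bar\varepsilon_k.\tag{13}$$

*Thus some positive multiple of $\varepsilon$ is unavoidable if and only if $\sum_k(k+1)\sup_{j\ge k}\varepsilon_j<\infty$.*

*Proof.* The lower bound follows from (8), applied to $\bar\varepsilon$ with $\beta_k=(k+3)/4$.

For the indicator sequence of $\{0,\dots,N\}$, take $\theta_k=1+\frac{N-k}{N+1}$ and $s_k=\frac1{2N+2}$ for $k\le N$, and zeros afterwards. This is feasible in (2) and has value at most $4(N+1)^2$. If the right side of (13) is finite, then $\bar\varepsilon$ is the sum of these indicators with weights $\bar\varepsilon_N-\bar\varepsilon_{N+1}$. By (8), $\mathcal C$ is positively homogeneous and countably subadditive, and the upper bound follows. □

For example, one function can force a positive multiple of $(k+2)^{-2}\ln^{-p}(k+2)$ at every iteration if and only if $p>1$. Sparse sequences recover the optimality of the rate $o(1/k^2)$ studied in [12,20]. Given $\omega_k\to\infty$, choose increasing indices $k_i$ with $\sum_i\omega_{k_i}^{-1/2}<\infty$. A positive multiple of $k_i^{-2}\omega_{k_i}^{-1/2}$ is then unavoidable at these indices, so that $\limsup_k\omega_kk^2e_k=\infty$.

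The functional also gives sharp constants. Let $\varepsilon_k=(k+1)^{-2}$ for $k\le N$, and zero afterwards. The choice $\theta_k=\varepsilon_k$, $s_k=(k+2)^{-3}$ for $k\le N$, together with (13), gives $\mathcal C(\varepsilon)=\frac12\ln N+O(1)$. Hence the largest $c$ for which $c/(k+1)^2$ can be forced at all $k\le N$ is $(2+o(1))LR^2/\ln N$.

Note that if $\varepsilon_k=0$ for $k>N$, the proof of Theorem 1(i) works in $\mathbb R^{2N+2}$. For infinite sequences the assumption on the dimension is essential, since cutting-plane methods converge linearly in $\mathbb R^n$ [15].

## 3 A universal accelerated algorithm

The parameters in Theorem 1(iii) depend on $\varepsilon$, and different goals call for different parameters. The optimal bound at one iteration uses $\alpha_k\sim k$, whereas (12) uses $\alpha_k\sim k/2$. Interleaving the two methods would halve the speed of each. The greedy method studied in [7] needs no such parameters, but each of its steps is an exact minimization over the span of all previous gradients.

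We instead let many accelerated schemes share every query. Each scheme advances by the largest amount that the answer permits, and the query is chosen so that a weighted average of these amounts is at least one. The weights favour the schemes that lag behind. They come from a logarithmic barrier, a device used in [1] to combine bandit algorithms. At the end of each stage, we retain one scheme for each possible value $c$ of $f^*$. Only polynomially many of the retained schemes are distinct.

For $i\ge1$, set

$$\mathcal G_i=\{i^6,2i^6,\dots,i^7\},\qquad m_i=\frac{(i+1)^{14}-i^{14}}{2i^7},\qquad h_i=4i.$$

Thus $m_i=7i^6+O(i^5)$. All implied constants in this section are absolute.

**Algorithm 2: Universal accelerated gradient algorithm**

`Initialization:` Query $x_0=0$. Set $y=x_0$, $v_0=v(x_0)$, and $Z_0(c)=-2\nabla f(x_0)$ for all $c\in\mathbb R$.

`Repeat:` For stages $i=1,2,\dots$,

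1. For each value $z$ of $Z_{i-1}$ and each $a\in\mathcal G_i$, create a *copy* $\nu$ with $z_\nu=z$, $a_\nu=a$ and $P_\nu=0$. A copy is *active* while $P_\nu<m_i$.

2. While there are active copies, perform the following *round*. All sums and updates concern the active copies.

   (a) Find the unique $\Lambda<\min_\nu P_\nu$ for which the weights $\pi_\nu=h_i/(P_\nu-\Lambda)$ sum to one.

   (b) Query
   $$x=\frac{y^++\sum_\nu(2\pi_\nu/a_\nu)z_\nu}{1+\sum_\nu2\pi_\nu/a_\nu}.\tag{14}$$
   Set $g=\nabla f(x)$ and $\delta=\max\{v(y)-v(x),0\}$.

   (c) If $g=0$, set $\rho_\nu=m_i$. Otherwise set
   $$\sigma_\nu=\frac{\langle g,z_\nu-x\rangle}{a_\nu\|g\|^2},\qquad\rho_\nu=\sigma_\nu+\sqrt{\sigma_\nu^2+\delta/\|g\|^2}.\tag{15}$$

   (d) Replace $z_\nu$ by $z_\nu-a_\nu\rho_\nu g$ and $P_\nu$ by $P_\nu+\rho_\nu$. If $\delta>0$, replace $y$ by $x$.

3. Set $v_i=v(y)$ and $\Delta_i=v_{i-1}-v_i$. Query $y^+$, using the answer only for the record.

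4. For $c\in\mathbb R$, let $\hat a_i(c)$ be the smallest maximizer over $a\in\mathcal G_i$ of
   $$2m_ia(v_i-c)-a^2\Delta_i.$$
   Let $Z_i(c)$ be the final point $z_\nu$ of the copy created from $(Z_{i-1}(c),\hat a_i(c))$.

Each $\hat a_j$ is a nonincreasing step function with at most $j$ values. Since $Z_i(c)$ is determined by $(\hat a_1(c),\dots,\hat a_i(c))$, it is a step function with at most $1+i(i-1)/2$ values. Stage $i$ therefore has at most $i^3$ copies. The algorithm uses $L$, but not $R$, $f^*$ or a horizon. Its queries, including those in Step 3, are numbered consecutively as $x_0,x_1,\dots$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\{r_k\}$ be the record errors of Algorithm 2 on $f\in\mathcal F(L,R)$. Then, for every $N\ge1$,*

$$\mathcal C\big(\{r_k\mathbf 1_{k\ge N}\}\big)\le(1+CN^{-1/7})LR^2.\tag{16}$$

*Consequently, for every method there is a function in $\mathcal F(L,R)$ on which its record errors $r'_k$ satisfy*

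$$r_k\le(1+CN^{-1/7})\,r'_k,\quad\forall k\ge N.\tag{17}$$

The following lemma shows that a stage serves all its copies in nearly the time needed to serve one. Put $E_i=v_i-f^*$, so that $\Delta_i=E_{i-1}-E_i\ge0$.

**Lemma 3** *Stage $i$ has at most $m_i+O(i^5)$ rounds. If a copy with parameter $a$ starts this stage at $z$ and ends it at $z'$, then*

$$\|z-x^*\|^2-\|z'-x^*\|^2\ge2m_iaE_i-a^2\Delta_i.\tag{18}$$

*Proof.* We first show that in every round

$$\rho_\nu\ge0,\qquad\sum_\nu\pi_\nu\rho_\nu\ge1.\tag{19}$$

This is clear if $g=0$. Otherwise, put $\bar\sigma=\sum_\nu\pi_\nu\sigma_\nu$ and $d=\delta/\|g\|^2\ge0$. By (14),

$$y^+-x=-\sum_\nu\frac{2\pi_\nu}{a_\nu}(z_\nu-x),$$

so (3) gives $d\ge1-2\bar\sigma$. The function $\sigma\mapsto\sigma+\sqrt{\sigma^2+d}$ is nonnegative and convex. Hence

$$\sum_\nu\pi_\nu\rho_\nu\ge\bar\sigma+\sqrt{\bar\sigma^2+d}\ge\bar\sigma+|1-\bar\sigma|\ge1 .$$

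Next we count the rounds. Write $m=m_i$ and $h=h_i$, let $M\le i^3$ be the number of copies, and put $Q=m+hM$. While there are active copies, define

$$\Omega=\max_{t<\min_\nu P_\nu}\Big\{t+h\sum_\nu\ln\frac{P_\nu-t}{Q}\Big\},$$

where $\nu$ ranges over the active copies. The maximizer is the number $\Lambda$ in Step 2(a). Some weight is at least $1/M$, and $0\le P_\nu<m$ for active copies. Thus $P_\nu-\Lambda\le Q$ for every active copy. All the logarithms are therefore nonpositive at $t=\Lambda$, and $\Omega\le\Lambda<m$. At the beginning of the stage,

$$\Omega=-hM\Big(1+\ln\Big(1+\frac m{hM}\Big)\Big).$$

There are at most $M$ rounds in which some copy becomes inactive. If the stage continues after such a round, $\Omega$ has not decreased: keep $t=\Lambda$, and observe that only nonpositive terms have been removed and no $P_\nu$ has decreased.

In any other round, set $\rho'_\nu=\rho_\nu/\sum_{\nu'}\pi_{\nu'}\rho_{\nu'}$. By (19), $0\le\rho'_\nu\le\rho_\nu$. Taking $t=\Lambda+1$, we see that $\Omega$ increases by at least

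$$1+h\sum_\nu\ln\Big(1+\frac{\pi_\nu\rho'_\nu-\pi_\nu}{h}\Big)\ge1-\frac1h\sum_\nu(\pi_\nu\rho'_\nu-\pi_\nu)^2\ge1-\frac2h .$$

Here we used $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, and the fact that $(\pi_\nu)$ and $(\pi_\nu\rho'_\nu)$ are probability vectors. The number of rounds is consequently at most

$$M+\frac{m+hM(1+\ln(1+m))}{1-2/h}=m_i+O(i^5).$$

Finally, consider an active copy in a round with $g\ne0$, and omit the index $\nu$. By (15), $\rho^2-2\sigma\rho=\delta/\|g\|^2$. The squared distance from its point to $x^*$ decreases by

$$2a\rho\langle g,x-x^*\rangle+a^2\|g\|^2(2\sigma\rho-\rho^2)\ge2a\rho\,(v(x)-f^*)-a^2\delta,$$

where we used (4). The same lower bound holds if $g=0$, because then $v(x)=f^*$. In every round of the stage, $v(x)-f^*\ge E_i$. The numbers $\rho$ of the copy sum to at least $m_i$, and the numbers $\delta$ sum to at most $\Delta_i$. Summing over the rounds in which the copy is active proves (18). □

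*Proof of Theorem 2.* By Lemma 3, there is an absolute positive integer $C_0$ such that the last query of stage $i$ has index at most $T_i=i^7+C_0i^6$. Since $f(y^+)\le v(y)$, Step 3 gives

$$r_k\le E_i\quad\text{for }k\ge T_i.\tag{20}$$

By (4), $\|Z_0(f^*)-x^*\|^2\le R^2-4E_0$. Apply (18) to the copies selected in Step 4 for $c=f^*$. Each of them maximizes the right side of (18) over $a\in\mathcal G_i$. Hence, for every $I$ and *every* choice of $b_i\in\mathcal G_i$,

$$4E_0+\sum_{i=1}^I\big(2m_ib_iE_i-b_i^2\Delta_i\big)\le R^2.\tag{21}$$

For $b_i=i^7$, the sum telescopes to $(I+1)^{14}E_I-E_0$. Thus

$$E_I\le\frac{R^2}{(I+1)^{14}}.\tag{22}$$

For general $b_i$, set $S_j=2\sum_{i<j}m_ib_i$. Substitute $E_i=E_I+\sum_{i<j\le I}\Delta_j$ in (21) and discard the nonnegative term $(4+S_{I+1})E_I$. This gives

$$\sum_{j=1}^I(4+S_j-b_j^2)\Delta_j\le R^2,\quad\forall I.\tag{23}$$

Assume first that $N\ge T_1$. By (8) and Remark 1(ii), it suffices to bound $2\sum_k\beta_kr_k$ for admissible sequences $\beta$ that vanish for $k<N$. Fix such a sequence, and let $\alpha$ be given by (6). By (20) and (22), $r_k\le\sum_{j:\,T_j>k}\Delta_j$ for $k\ge N$. Therefore

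$$2\sum_k\beta_kr_k\le\sum_{j\ge1}2B_{T_j-1}\Delta_j.\tag{24}$$

We now choose the $b_j$ so that the coefficients in (23) nearly dominate those in (24). Let $J$ be the first index with $T_J>N$. For $j<J$, take $b_j=j^7$. Then $S_j=j^{14}-1$, and

$$2B_{T_j-1}=0\le4+S_j-b_j^2,\qquad j<J.\tag{25}$$

For $j\ge J$, let $b_j$ be a point of $\mathcal G_j$ nearest to $\alpha_{T_j}$. By (7),

$$\alpha_{T_j}\le b_j+O(j^6)\ \text{ for all }j,\qquad|\alpha_{T_j}-b_j|=O(j^6)\ \text{ for }j\ge J.$$

Moreover, $T_{i+1}-T_i=m_i+O(i^5)$. The first bound in (7) then gives $\alpha_k\le b_i+O(i^6)$ for $T_i\le k<T_{i+1}$. Since $b_i\le i^7$,

$$2A_{T_j-1}\le O(1)+2\sum_{i<j}\big(m_i+O(i^5)\big)\big(b_i+O(i^6)\big)\le S_j+O(j^{13}).$$

On the other hand, (6) gives

$$2H_{T_j-1}\ge(\alpha_{T_j}-1)^2-1\ge b_j^2-O(j^{13}),\qquad j\ge J.$$

Subtracting, we obtain

$$2B_{T_j-1}\le4+S_j-b_j^2+O(j^{13}),\qquad j\ge J.\tag{26}$$

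The error terms are controlled by summation by parts and (22):

$$\sum_{j\ge J}j^{13}\Delta_j\le J^{13}E_{J-1}+13\sum_{j\ge J}(j+1)^{12}E_j\le\frac{14R^2}{J}.$$

Combining this with (23)–(26) yields $2\sum_k\beta_kr_k\le(1+O(1/J))R^2$. Since $N<T_J\le(1+C_0)J^7$, this proves (16) for $N\ge T_1$.

For $N<T_1$, split the sequence at $T_1$. By (13), the first part has $\mathcal C$-value at most $4T_1^2r_0\le2T_1^2R^2$. Subadditivity gives (16) after enlarging $C$.

Finally, the sequence $r_k\mathbf 1_{k\ge N}/(1+CN^{-1/7})$ has $\mathcal C$-value at most $LR^2$. Theorem 1, applied to record errors, gives (17). □

**Corollary 3** *(i) Let $N\ge1$, and let $\Psi$ be any coordinatewise nondecreasing function of $\{r_k\}_{k\ge N}$, with values in $[0,+\infty]$ and positively homogeneous of degree one. The worst-case value of $\Psi$ for Algorithm 2 on $\mathcal F(L,R)$ is at most $1+CN^{-1/7}$ times that of any other method, even one designed for $\Psi$ and $R$.*

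*(ii) For every $f\in\mathcal F(L,R)$, Algorithm 2 satisfies $r_k=o(1/k^2)$ and, for all $k,N\ge1$,*

$$r_k\le\big(1+O(k^{-1/7})\big)\frac{LR^2}{k^2},\qquad\sum_{k\ge N}k\,r_k\le\big(2+O(N^{-1/7})\big)LR^2.\tag{27}$$

*No method improves either of the leading constants $1$ and $2$ on $\mathcal F(L,R)$.*

*Proof.* Part (i) follows from (17). The first bound in (27) follows from (20) and (22), together with $r_0\le LR^2/2$ for $k<T_1$. The second follows from (13) and (16). Since $\{r_k\}$ is nonincreasing,

$$k^2r_k\le4\sum_{k/2\le j\le k}jr_j\longrightarrow0.$$

The optimality of the constants follows from Corollary 1 and its single-iteration case, whose lower bounds also hold for record errors. □

*Remark 2.* The results carry over, within a factor 2, to the composite objective $F=f+\Phi$ considered in [2,18]. Assume that $\Phi$ is proper, lower semicontinuous and convex, that $f$ is convex with $\nabla f$ $L$-Lipschitz on all of $\mathcal H$, and that $F$ has a minimizer of norm at most $R$. The lower bounds apply with $\Phi=0$.

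For the upper bound, set $x^+=\operatorname{prox}_{\Phi/L}(x-\nabla f(x)/L)$, $g=L(x-x^+)$ and $v(x)=F(x^+)$. The forward-backward inequality [3] states that

$$F(w)\ge v(x)+\frac1{2L}\|g\|^2+\langle g,w-x\rangle,\quad\forall w,x\in\mathcal H.$$

After dividing $F$ and $g$ by $2L$, this gives (3) and (4) with $\min F$ in place of $f^*$. The proof of Theorem 2 then applies to Algorithm 2 run with these quantities. It yields (16), with $2L$ in place of $L$, for $r_k=\min_{j\le k}F(x_j^+)-\min F$. We do not claim that this factor 2, or the exponent $1/7$, is optimal.
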